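# NONDIFFERENTIABLE SYMMETRIC DUALITY BY VARIATION ALONG A LINE

Claude

*Autonomous unpublished manuscript*

We give one short proof for the two strong duality theorems of Mond and Schechter on symmetric dual programs containing support functions. Under their Hessian and gradient hypotheses, both theorems follow by moving the optimal point along a straight line, with no multiplier rule and no subdifferential calculus. A separate argument shows that, for twice continuously differentiable data, the nonzero gradient hypothesis of the Mond-Weir theorem can be dropped if the definiteness and generalised convexity hypotheses are kept.

## 1. INTRODUCTION

Symmetric duality for nonlinear programs goes back to Dantzig, Eisenberg and Cottle [5], and a version suited to generalised convexity was given by Mond and Weir [9]. Square roots of quadratic forms were admitted into the objectives in [2] and [3]. Mond and Schechter [8] replaced these by arbitrary support functions and proved strong duality for both types of pair. Their proof rests on a nonsmooth Fritz John theorem [11]. For each pair they compute subdifferentials and normal cones, solve the resulting system for the multipliers, and rule out a zero multiplier on the objective. The later proofs known to us follow the same route. Related problems have been treated under convexity assumptions by conjugate saddle functions [10] and by smooth approximation [4].

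Our proof uses the nonsingular Hessian to prescribe the first order change in the constraints along a line through the optimal point. The line depends on a real parameter $\theta$. The choice $\theta=-1$ settles the Wolfe pair, and for the Mond-Weir pair $\theta$ is found from one linear equation. Theorems 1 to 4 below contain the theorems of [8] with the same numbers, and their proofs use only elementary calculus. The weak duality arguments are those of [8] and are included for completeness. The general device of using directions that point strictly into the constraints is classical (see [7] and [12]).

Vector inequalities are componentwise, so $\rho<0$ means that every component of $\rho$ is negative. For a nonempty compact convex set $C\subset R^n$ we write
$$s(x\mid C)=\max\{x^Tw : w\in C\}.$$
This function is convex and positively homogeneous. We need one more fact about it. The fact is a familiar case of the minimax theorem (compare [6]). Its proof is the usual least distance argument, with a sum of squares like the one in [1].

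**LEMMA 1.** *Let $a\in R^n$. If $a^Tx+s(x\mid C)\ge0$ for all $x\ge0$, then $a+w\ge0$ for some $w\in C$.*

**PROOF:** Let $w$ minimise the differentiable function $\sum_i\min(a_i+w_i,0)^2$ over $C$. Its gradient at $w$ is $-2x$, where $x_i=-\min(a_i+w_i,0)\ge0$. Since $C$ is convex, $x^T(w'-w)\le0$ for all $w'\in C$, that is, $s(x\mid C)=x^Tw$. Hence $0\le x^T(a+w)=-x^Tx$, and $x=0$. □

## 2. THE PAIR OF WOLFE TYPE

Throughout, $k:R^n\times R^m\to R$ is differentiable, with partial gradients $\nabla_1k$ and $\nabla_2k$. The sets $C_1\subset R^n$ and $C_2\subset R^m$ are nonempty, compact and convex. The first pair of [8] is as follows.

**Problem (P)**
$$\begin{aligned}\text{minimise}\quad&k(x,y)+s(x\mid C_1)-y^T\nabla_2k(x,y)\\ \text{subject to}\quad&\nabla_2k(x,y)-z\le0,\quad x\ge0,\quad z\in C_2.\end{aligned}$$

**Problem (D)**
$$\begin{aligned}\text{maximise}\quad&k(u,v)-s(v\mid C_2)-u^T\nabla_1k(u,v)\\ \text{subject to}\quad&\nabla_1k(u,v)+w\ge0,\quad v\ge0,\quad w\in C_1.\end{aligned}$$

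**THEOREM 1.** (Weak duality) *If $k$ is convex in its first argument and concave in its second, then $\inf(P)\ge\sup(D)$.*

**PROOF:** For feasible $(x,y,z)$ and $(u,v,w)$, the gradient inequalities and the constraints give
$$\begin{aligned}k(x,y)-y^T\nabla_2k(x,y)&\ge k(x,v)-v^T\nabla_2k(x,y)\ge k(x,v)-s(v\mid C_2),\\ k(u,v)-u^T\nabla_1k(u,v)&\le k(x,v)-x^T\nabla_1k(u,v)\le k(x,v)+s(x\mid C_1).\end{aligned}$$
Subtract the second line from the first. □

For $q=(x,y,z)$ put
$$r(q)=\nabla_2k(x,y)-z,\qquad F(q)=k(x,y)+s(x\mid C_1)-y^Tz,$$
so that the objective of (P) is $F-y^Tr$. Given a feasible point $\bar q=(\bar x,\bar y,\bar z)$ of (P), we write
$$\bar r=r(\bar q),\qquad a=\nabla_1k(\bar x,\bar y),\qquad \varphi(x)=a^Tx+s(x\mid C_1).$$
Both strong duality theorems will be read off from a single inequality.

**LEMMA 2.** *Let $\bar q$ be feasible for (P), and suppose that*
$$\varphi(x)-\bar y^T(z+\rho)\ \ge\ \varphi(\bar x)-\bar y^T(\bar z+\bar r)\qquad\text{for all }x\ge0,\ z\in C_2,\ \rho<0.\tag{1}$$
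*Then $\bar y\ge0$, and there is $\bar w\in C_1$ such that $a+\bar w\ge0$ and*
$$\bar x^T(a+\bar w)=0,\quad s(\bar x\mid C_1)=\bar x^T\bar w,\quad s(\bar y\mid C_2)=\bar y^T\bar z,\quad \bar y^T\bar r=0.\tag{2}$$

**PROOF:** By continuity (1) holds for $\rho\le0$. Replace $(x,\rho)$ by $(\lambda x,\lambda\rho)$, divide by $\lambda$ and let $\lambda\to\infty$. This gives $\varphi(x)-\bar y^T\rho\ge0$ for all $x\ge0$ and $\rho\le0$. Thus $\bar y\ge0$, and Lemma 1 provides $\bar w\in C_1$ with $a+\bar w\ge0$.

Now take $x=0$ and $\rho=0$ in (1), and choose $z\in C_2$ with $\bar y^Tz=s(\bar y\mid C_2)$. The result is
$$\bar x^T(a+\bar w)+[s(\bar x\mid C_1)-\bar x^T\bar w]+[s(\bar y\mid C_2)-\bar y^T\bar z]+[-\bar y^T\bar r]\le0.$$
The four terms are nonnegative, so each is zero. □

We next construct the line. Let $\bar q$ be feasible for (P), let $k$ be twice differentiable at $(\bar x,\bar y)$, and suppose that $H=\nabla_2^2k(\bar x,\bar y)$ is nonsingular. Let $M$ be the Jacobian matrix of $\nabla_2k$ with respect to $x$ at the same point. Given $x\ge0$, $z\in C_2$, $\rho<0$ and $\theta\in R$, define $d$ by
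$$M(x-\bar x)+Hd-(z-\bar z)=\rho+\theta\bar r,\tag{3}$$
and put
$$q_t=(x_t,y_t,z_t)=\bar q+t\,(x-\bar x,\ d,\ z-\bar z).$$
As $t\downarrow0$, the chain rule and the bound $s(x_t\mid C_1)\le(1-t)s(\bar x\mid C_1)+t\,s(x\mid C_1)$ give
$$r(q_t)=(1+t\theta)\bar r+t\rho+o(t),\tag{4}$$
$$y_t^Tr(q_t)=(1+t\theta)\bar y^T\bar r+t\,[\bar y^T\rho+\bar r^Td]+o(t),\tag{5}$$
$$F(q_t)\le F(\bar q)+t\,[\varphi(x)-\varphi(\bar x)-\bar y^T(z-\bar z)+\bar r^Td]+o(t).\tag{6}$$
Since $\bar r\le0$ and $\rho<0$, equation (4) shows that $r(q_t)<0$ for small $t>0$. Also $x_t\ge0$ and $z_t\in C_2$ for $0\le t\le1$. Hence, for every choice of $\theta$, the point $q_t$ is feasible for (P) when $t>0$ is small.

**THEOREM 2.** (Strong duality) *Let $\bar q$ be optimal for (P), and let $k$ be twice differentiable at $(\bar x,\bar y)$ with $H$ nonsingular. Then for some $\bar w$ the point $(\bar x,\bar y,\bar w)$ is feasible for (D) and has objective value $\min(P)$.*

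**PROOF:** Take $\theta=-1$ and subtract (5) from (6). The terms in $d$ cancel, and the optimality of $\bar q$ gives
$$0\le\varphi(x)-\varphi(\bar x)-\bar y^T(z-\bar z)-\bar y^T\rho+\bar y^T\bar r,$$
which is (1). The point $(\bar x,\bar y,\bar w)$ supplied by Lemma 2 is feasible for (D). By (2), both objective values equal $k(\bar x,\bar y)+\bar x^T\bar w-\bar y^T\bar z$. □

Written as a minimisation, (D) is problem (P) for the function $(v,u)\mapsto-k(u,v)$, with $C_1$ and $C_2$ interchanged. Theorems 1 and 2 therefore have the following consequence.

**COROLLARY 1.** *Let $k$ be twice differentiable, convex in its first argument and concave in its second. Suppose that $\nabla_2^2k$ is nonsingular at some optimal point of (P), or that $\nabla_1^2k$ is nonsingular at some optimal point of (D). Then both optimal values are attained, and they are equal.*

## 3. THE PAIR OF MOND-WEIR TYPE

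The second pair of [8] is as follows.

**Problem (P1)**
$$\begin{aligned}\text{minimise}\quad&k(x,y)+s(x\mid C_1)-y^Tz\\ \text{subject to}\quad&\nabla_2k(x,y)-z\le0,\quad y^T[\nabla_2k(x,y)-z]\ge0,\quad x\ge0,\quad z\in C_2.\end{aligned}$$

**Problem (D1)**
$$\begin{aligned}\text{maximise}\quad&k(u,v)-s(v\mid C_2)+u^Tw\\ \text{subject to}\quad&\nabla_1k(u,v)+w\ge0,\quad u^T[\nabla_1k(u,v)+w]\le0,\quad v\ge0,\quad w\in C_1.\end{aligned}$$

Thus (P1) asks for the minimum of $F$ over those feasible points of (P) at which $y^Tr\ge0$. We keep the notation of Section 2.

A differentiable function $f$ is *pseudoconvex at* $u$ if $(x-u)^T\nabla f(u)\ge0$ implies $f(x)\ge f(u)$. It is *pseudoconcave at* $u$ if $-f$ is pseudoconvex there.

**Hypothesis (H1)**

1. For each feasible point $(u,v,w)$ of (D1), the function $\xi\mapsto k(\xi,v)+\xi^Tw$ is pseudoconvex at $u$.
2. For each feasible point $(x,y,z)$ of (P1), the function $\eta\mapsto k(x,\eta)-\eta^Tz$ is pseudoconcave at $y$.

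In [8] these conditions are phrased for a pair of feasible points, one from each problem. Theorems 3 and 4 use them only for such pairs.

**THEOREM 3.** (Weak duality) *Under (H1), $\inf(P1)\ge\sup(D1)$.*

**PROOF:** For feasible $(x,y,z)$ and $(u,v,w)$ the constraints give
$$(v-y)^T[\nabla_2k(x,y)-z]\le0\le(x-u)^T[\nabla_1k(u,v)+w].$$
Hence, by (H1),
$$\begin{aligned}k(x,y)-y^Tz&\ge k(x,v)-v^Tz\ge k(x,v)-s(v\mid C_2),\\ k(u,v)+u^Tw&\le k(x,v)+x^Tw\le k(x,v)+s(x\mid C_1).\end{aligned}$$
Subtract the second line from the first. □

**THEOREM 4.** (Strong duality) *Let $\bar q$ be optimal for (P1), and let $k$ be twice differentiable at $(\bar x,\bar y)$. Suppose that $H$ is nonsingular and $\bar r^TH^{-1}\bar r\ne0$, as is the case when $H$ is positive or negative definite and $\nabla_2k(\bar x,\bar y)\ne\bar z$. Then for some $\bar w$ the point $(\bar x,\bar y,\bar w)$ is feasible for (D1) and has objective value $\min(P1)$. If (H1) holds, this point is optimal for (D1), and $\min(P1)=\max(D1)$.*

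**PROOF:** Fix $x\ge0$, $z\in C_2$, $\rho<0$ and $\varepsilon>0$. By (3), $\bar r^Td$ is an affine function of $\theta$ with slope $\bar r^TH^{-1}\bar r\ne0$. We may therefore choose $\theta$ so that
$$\bar y^T\rho+\bar r^Td=\varepsilon.$$
Since $\bar y^T\bar r\ge0$, equation (5) gives $y_t^Tr(q_t)>0$ for small $t>0$, so $q_t$ is feasible for (P1). By (6) and the optimality of $\bar q$,
$$0\le\varphi(x)-\varphi(\bar x)-\bar y^T(z-\bar z)-\bar y^T\rho+\varepsilon.$$
Letting $\varepsilon\to0$ and adding $\bar y^T\bar r\ge0$ to the right side, we obtain (1).

The point $(\bar x,\bar y,\bar w)$ supplied by Lemma 2 is feasible for (D1). By (2), both objective values again equal $k(\bar x,\bar y)+\bar x^T\bar w-\bar y^T\bar z$. The last assertion follows from Theorem 3. □

This completes the proof of the four theorems of [8]. The rest of this section is a supplement.

Mond and Schechter discuss how often their hypothesis $\nabla_2k(\bar x,\bar y)\ne\bar z$ can be expected to hold. It fails whenever $\bar y>0$, since the constraints then force $\bar r=0$. With the help of the implicit function theorem it can be removed.

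**THEOREM 5.** *Let $k$ be twice continuously differentiable and let (H1) hold as stated above. If $\bar q$ is optimal for (P1) and $H$ is positive or negative definite, then $(\bar x,\bar y,\bar w)$ is optimal for (D1) for some $\bar w$, and $\min(P1)=\max(D1)$.*

**PROOF:** By Theorem 4 we may assume $\bar r=0$, and as in that proof it suffices to establish (1). The function $\eta\mapsto k(\bar x,\eta)-\eta^T\bar z$ is pseudoconcave at $\bar y$ and has zero gradient there. It therefore has a maximum at $\bar y$, so $H$ is negative definite.

Suppose that $\bar y^T\rho>0$ for some $\rho<0$. Take $x=\bar x$, $z=\bar z$ and $\theta=0$ in (3), so that $d=H^{-1}\rho\ne0$. For small $t>0$ the point $q_t$ is feasible for (P1), by (4) and (5), while
$$F(q_t)-F(\bar q)=\tfrac12t^2d^THd+o(t^2)<0.$$
This contradicts optimality. Hence $-\bar y^T\rho\ge0$ for all $\rho<0$.

Now let $x\ge0$ and $z\in C_2$, and define $x_t$ and $z_t$ as before. The implicit function theorem gives a differentiable curve $y(t)$ with $y(0)=\bar y$ and $\nabla_2k(x_t,y(t))=z_t$ near $t=0$. For small $t>0$ the point $(x_t,y(t),z_t)$ is feasible for (P1). Estimate (6) holds along this curve with $d=y'(0)$. Since $\bar r=0$, optimality gives $\varphi(x)-\bar y^Tz\ge\varphi(\bar x)-\bar y^T\bar z$. Adding $-\bar y^T\rho\ge0$ to the left side yields (1). □

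**EXAMPLE.** Take $n=m=1$, $k(x,y)=x^2-y^2+4y$ and $C_1=C_2=[0,1]$. This is the example of [8] with a linear term added. The first constraint of (P1) is $4-2y-z\le0$, so $y>0$, and the second then forces $\nabla_2k=z$ at every feasible point. Thus Theorem 5 applies although Theorem 4 does not. On the feasible set the objective is $x^2+x+(4-z)^2/4$, whose minimum $9/4$ is attained at $(0,3/2,1)$. The point $(0,3/2,0)$ is feasible for (D1) and has the same value.

## 4. SPECIAL CASES

If $B$ is symmetric and positive semidefinite, the set $\{Bw:w^TBw\le1\}$ is the image of the unit ball under $B^{1/2}$, and its support function is $\sqrt{x^TBx}$. As observed in [8], taking $C_1$ and $C_2$ of this form turns (P1) and (D1) into the pair of Chandra, Craven and Mond [2]. Theorems 3, 4 and 5 therefore apply to that pair. The same choice turns (P) and (D) into the pair of Chandra and Husain [3], apart from their extra constraints $y\ge0$ and $u\ge0$. Variants with added or altered constraints, such as those in Corollaries 2 and 3 of [8], are not treated here.

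If $C_1=\{0\}$ and $C_2=\{0\}$, the support functions disappear and Lemma 1 is trivial. The proofs of Theorems 2 and 4 then use nothing beyond linear algebra and the chain rule.
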